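\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\wrt}{\,\mathrm{d}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Sharp rates of convergence of quasi-birth-and-death processes with rational arrival process components to bounded fluid queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bean and Lewis approximate a fluid queue by a quasi-birth-and-death process with rational arrival process components (QBD-RAP), built from a matrix exponential random variable \(Z\). They prove that its distribution at each time converges weakly as \(\var(Z)\to0\). We obtain rates in their setting of a bounded buffer, regulated boundaries and non-zero fluid rates. On a fixed grid, and apart from the rounding of the initial point, their scheme has error \(O(\var(Z)^{1/2})\). This holds pathwise on bounded time intervals and, for Lipschitz test functions, uniformly over all time. We then retune one parameter of the generator and introduce new initial vectors and closing operators, which preserve positivity. The error becomes \(O(\var(Z))\), uniformly over all time, for test functions whose derivative is Lipschitz and vanishes at the boundaries. For an irreducible phase process, the stationary distribution converges in total variation at this rate as well. With suitable \(Z\) and a generator of dimension \(N\), the two transient errors are \(O(N^{-1})\) and \(O(N^{-2})\). No linear scheme of dimension \(N\) improves either order, and a scheme that rounds the queue to an \(N\)-state Markov chain cannot improve on \(N^{-1}\) for the second.

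Keywords: fluid queue, quasi-birth-and-death process, rational arrival process, rate of convergence, coupling.
\end{abstract}

\section{Introduction}
A fluid queue \(\{(X(t),\varphi(t))\}_{t\geq0}\) consists of a finite continuous-time Markov chain (CTMC) \(\varphi\), the phase, and a level \(X\) which has velocity \(c_i\) in phase \(i\) unless it is held at a boundary. In a fluid-fluid queue \cite{bo2014} this pair drives a second fluid. Computing with that model requires a matrix which stands in for the generator of \((X,\varphi)\) and keeps track of the position of \(X\).

The Markov chain discretisation of Bean and O'Reilly \cite{bo2013} gives such a matrix and always returns probabilities. The discontinuous Galerkin method \cite{blnos2022} is more accurate on smooth problems, but may return negative mass. Bean and Lewis \cite{bl} proposed a third scheme. They cut the buffer into \(K\) cells of width \(\Delta\), and replace the distance needed to cross a cell by a matrix exponential (ME) random variable \(Z\) of order \(p\), mean \(\Delta\) and variance \(\sigma^2\). The result is a QBD-RAP in the sense of \cite{bn2010}, so it too returns probabilities. Their main theorem \cite[Theorem~5.5]{bl} is that, for fixed \(K\), the approximation to \(\E f(X(t),\varphi(t))\) converges as \(\sigma\to0\). Its proof compares generators, using estimates of order \(\var(Z)^{1/3}\) at a finite set of points. A resolvent proof of convergence, which allows zero rates, is in Lewis's thesis \cite{lewis}.

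The appeal of the scheme is that \(\sigma^2/\Delta^2\) is at least \(1/p\) for phase-type distributions \cite{as1987}, but can be of order \(p^{-2}\) for ME distributions. The latter was observed numerically in \cite{hht2020} and proved by Battagliola and Peralta \cite{bp1,bp2}. To our knowledge, it has not been shown that the approximation to the queue inherits this gain, and no rate for its distribution has been established.

This paper settles that question for bounded queues with regulated boundaries and non-zero rates. The generator of \cite{bl} contains a cut-off \(\varepsilon\), which is there set to \(\var(Z)^{1/3}\). We allow any \(\varepsilon\in[\sigma,\Delta]\), and our constants do not depend on \(K\), \(Z\) or \(\varepsilon\). There are four contributions.
\begin{enumerate}
\item[(1)] The scheme of \cite{bl} has error \(O(\sigma/\sqrt\Delta+\varepsilon^2/\Delta)\), plus the error in its initial point. This holds pathwise on bounded time intervals (Theorem~\ref{thm:path}), and uniformly over all time for Lipschitz test functions (Theorem~\ref{thm:weak}(a)).
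\item[(2)] With a new initial vector and closing operator, the error is \(O(\varepsilon^2/\Delta)\), uniformly in the time and the initial point, for test functions whose derivative is Lipschitz and vanishes at the boundaries (Theorem~\ref{thm:weak}(b)).
\item[(3)] If the phase is irreducible, a second new closing operator recovers the stationary distribution to within \(O(\varepsilon^2/\Delta)\) in total variation (Theorem~\ref{thm:stat}). In a two-phase example the cut-off of \cite{bl} gives a stationary error of exact order \(\var(Z)^{2/3}\) (Theorem~\ref{thm:cutoff}), whereas \(\varepsilon=\sigma\) gives \(O(\var(Z))\).
\item[(4)] For fixed \(K\), \(\varepsilon=\sigma\) and the distributions of \cite{bp1}, the two transient errors are of order \(N^{-1}\) and \(N^{-2}\) in the dimension \(N\). Both orders are optimal among linear schemes, positive or not. For schemes which round the queue to a Markov chain, the second error is at least of order \(N^{-1}\) (Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}).
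\end{enumerate}

Bean and Lewis use residual time distributions as a basis in which to write the generator. We make the residual a coordinate of an ordinary Markov process, which can be coupled with the queue. Its position jumps whenever the fluid turns around. Such a jump can have a bias of order \(\sigma\), but the bias averages to \(O(\varepsilon^2)\) over a cell, and this is the source of the second-order rates.

Several of our tools are borrowed. Delarue and Lagouti\`ere \cite{dl2011} analysed the upwind scheme through the fluctuations of a Markov chain about the characteristics; see \cite{ll2018} for related estimates uniform in time. Weak errors are classically estimated through the backward equation \cite{tt1990}, and stationary errors through the Poisson equation \cite{mst2010}. Our lower bound for linear schemes is a standard \(n\)-width argument \cite{pinkus}, and the one for Markov chains is modelled on the martingale argument of \cite{as1987}.

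Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:approx} recalls the approximation and builds the residual process, and Section~\ref{sec:closing} defines the closing operators. The error bounds and their sharpness are proved in Section~\ref{sec:results}, and Section~\ref{sec:conc} concludes. Four auxiliary estimates are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Fluid queues}
Let \(\varphi\) have finite state space \(\mathcal S\) and generator \(\bs T=[T_{ij}]\), and let \(c_i\neq0\) for all \(i\). Write \(\chi_i=\mathrm{sgn}(c_i)\), \(\mathcal P=\{i:c_i>0\}\) and \(\mathcal N=\{i:c_i<0\}\). The level lies in \([0,b]\). It is constant while \((X,\varphi)\) is in
\[\partial=(\{0\}\times\mathcal N)\cup(\{b\}\times\mathcal P),\]
and has velocity \(c_\varphi\) otherwise. Put \(\lambda=\max|T_{ii}|\), \(c_*=\min|c_i|\), \(c^*=\max|c_i|\) and \([x]=\min(\max(x,0),b)\). The letters \(C,c,\gamma\), and the constants implied by \(O(\cdot)\), denote positive constants that depend only on \(\bs T\), the rates and \(b\), unless stated otherwise.

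For \(f\) on \([0,b]\times\mathcal S\), let
\[T(t)f(x,i)=\E[f(X(t),\varphi(t))\mid X(0)=x,\varphi(0)=i],\qquad \bs Tf(x,i)=\sum_jT_{ij}f(x,j).\]
Let \(\|f\|\) be the supremum norm and \(\Lip(f)\) the Lipschitz constant in \(x\), maximised over phases. Our test functions are
\begin{align*}
\mathcal F_1&=\{f:\|f\|\leq1,\ \Lip(f)\leq1\},\\
\mathcal F_2&=\{f\in\mathcal F_1:\Lip(f_x)\leq1,\ f_x(0,i)=f_x(b,i)=0\text{ for all }i\}.
\end{align*}

\subsection{Matrix exponential distributions}
Let \(Z\) have density \(f_Z(r)=\bs\alpha e^{\bs Sr}\bs s\), where \(\bs s=-\bs S\bs e\), \(\bs e\) is a column of ones, and the representation is minimal of order \(p\) \cite{bn2017}. Minimality implies that \(\bs S\) is stable and that \(\bs qe^{\bs Sr}\bs s\) vanishes identically only if \(\bs q=\bs0\). Write \(\bar F(r)=1-F(r)=\Prob(Z>r)\), which is positive for every \(r\). Put
\[\bs a(v)=\bs\alpha e^{\bs Sv}/\bar F(v),\]
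so that \(\bs a(v)e^{\bs Sr}\bs s\) is the density of \(Z-v\) given \(Z>v\).

Throughout, \(\E Z=\Delta=b/K\), \(\var(Z)=\sigma^2\), and
\begin{equation}\label{eq:ass}
\sigma\leq\varepsilon\leq\Delta,\qquad\theta=\Delta-\varepsilon,\qquad\eta=\sigma^2/\Delta,\qquad\delta=\varepsilon^2/\Delta.
\end{equation}
Thus \(\eta\leq\delta\leq b\) and \(\sigma\leq\sqrt{b\eta}\). The choice \(\varepsilon=\var(Z)^{1/3}\) satisfies \eqref{eq:ass} for small \(\sigma\). Cantelli's inequality gives
\begin{equation}\label{eq:half}
\bar F(\theta)\geq\varepsilon^2/(\sigma^2+\varepsilon^2)\geq1/2.
\end{equation}

For \(r\geq0\) define
\begin{align*}
H(r)&=\int_0^r\bar F(v)\wrt v,&\rho(r)&=\E(r-Z)^+=r-H(r),\\
\mu(r)&=\E[Z-\Delta\mid Z>r],&\beta(r)&=\mu(r\wedge\theta)+(r-\theta)^+,
\end{align*}
and let \(\rho(r)=0\) for \(r<0\). All four functions are non-decreasing and vanish at \(0\). Moreover \(H\) increases strictly to \(\Delta\), and \((r-\Delta)^+\leq\rho(r)\leq(r-\Delta)^++\sigma\).

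Let \(Z'\) be an independent copy of \(Z\). By Fubini's theorem, \(\int\rho\bar F=\frac12\E((Z'-Z)^+)^2\) and \(\int\mu\bar F=\E[Z(Z-\Delta)]=\sigma^2\). Since \(\E(Z-\theta)^2=\sigma^2+\varepsilon^2\), we get
\begin{equation}\label{eq:int}
\int_0^\infty\rho(r)\bar F(r)\wrt r=\frac{\sigma^2}2,\qquad
\int_0^\infty\beta(r)\bar F(r)\wrt r\leq\sigma^2+\frac{\sigma^2+\varepsilon^2}{2}\leq2\varepsilon^2.
\end{equation}

\section{QBD-RAP approximation}\label{sec:approx}
\subsection{The generator}
We recall the construction of \cite{bl}. Let \(y_k=(k-1)\Delta\). For \(1\leq k\leq K\) the pair \((k,i)\) is called \emph{interior}. Its cell \(\mathcal D_{k,i}\) and exit point \(z_{k,i}\) are \([y_k,y_{k+1})\) and \(y_{k+1}\) if \(i\in\mathcal P\), and \((y_k,y_{k+1}]\) and \(y_k\) if \(i\in\mathcal N\). The \emph{boundary} pairs are \((0,i)\) for \(i\in\mathcal N\), with \(z_{0,i}=0\), and \((K+1,i)\) for \(i\in\mathcal P\), with \(z_{K+1,i}=b\). For these, \(\mathcal D_{k,i}=\{z_{k,i}\}\).

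The generator \(\bs B\) has a block of size \(p\) for each interior pair and a block of size one for each boundary pair, so its dimension is \(|\mathcal S|(Kp+1)\). Let
\[\bs D=\int_0^\infty e^{\bs Sr}\bs s\,\bs a(r\wedge\theta)\wrt r.\]
The non-zero blocks of \(\bs B\) are as follows.
\begin{center}
\begin{tabular}{lll}
from & to & block\\\hline
interior \((k,i)\) & \((k,i)\) & \(|c_i|\bs S+T_{ii}\bs I\)\\
 & \((k,j)\), \(j\neq i\), \(\chi_j=\chi_i\) & \(T_{ij}\bs I\)\\
 & \((k,j)\), \(\chi_j\neq\chi_i\) & \(T_{ij}\bs D\)\\
 & \((k+\chi_i,i)\), if interior & \(|c_i|\bs s\bs\alpha\)\\
 & \((k+\chi_i,i)\), if boundary & \(|c_i|\bs s\)\\\hline
boundary \((k,i)\) & \((k,j)\), \(\chi_j=\chi_i\) & \(T_{ij}\)\\
 & \((k-\chi_i,j)\), \(\chi_j\neq\chi_i\) & \(T_{ij}\bs\alpha\)
\end{tabular}
\end{center}
The level and phase of the QBD-RAP have the product-form law of \cite{bn2010}. The density of a sequence of sojourn times and transitions is the initial vector, multiplied alternately by exponentials of diagonal blocks and by off-diagonal blocks, and finally by \(\bs e\).

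\subsection{The residual process}
We define a Markov process \((L(t),R(t),\varphi(t))\) whose last coordinate is the phase of the fluid queue. At a boundary pair, \(R=0\). At an interior pair, \(R\) decreases at speed \(|c_\varphi|\), and when it reaches \(0\) the level \(L\) moves by \(\chi_\varphi\). A boundary level is left, for the adjacent level, when \(\chi_\varphi\) changes.

The residual \(R\) jumps at two kinds of epoch, which we call \emph{restarts}. An \emph{entry} is a move of \(L\) into one of the levels \(1,\dots,K\). A \emph{reversal} is a change of \(\chi_\varphi\) while \(1\leq L\leq K\). Let \(\tau_n\) be the \(n\)th restart and put \(r_n=R(\tau_n-)\), so that \(r_n=0\) at an entry. Let \(\mathcal G_n\) be generated by \(\tau_n\), the past before \(\tau_n\), and the new level and phase. Given \(\mathcal G_n\), draw \(Z_n\) from the law of \(Z\) given \(Z>r_n\wedge\theta\), and set
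\[R(\tau_n)=Z_n-(r_n\wedge\theta).\]
The process does not explode, because the phase does not and the variables drawn at entries are independent copies of \(Z\). By \eqref{eq:half},
\begin{equation}\label{eq:dom}
\E[g(Z_n)\mid\mathcal G_n]\leq2\E g(Z)\qquad\text{for every measurable }g\geq0.
\end{equation}

For a row vector \(\bs q=(\bs q_{k,i})\), let \(\Lambda\bs q\) be the signed measure with density \(\bs q_{k,i}e^{\bs Sr}\bs s\) in \(r\) at each interior pair, and with mass \(q_{k,i}\) at each boundary pair. The map \(\Lambda\) is injective, and \(\Lambda\bs q\) has total mass \(\bs q\bs e\).

\begin{lemma}\label{lem:rep}
The transition semigroup of the residual process maps \(\Lambda\bs q\) to \(\Lambda(\bs qe^{\bs Bt})\). If the initial law is \(\Lambda\bs q\), then \((L,\varphi)\) has the law of the level and phase of the QBD-RAP with initial vector \(\bs q\).
\end{lemma}
\begin{proof}
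Write \(\bs B=\bs B_0+\bs B_1\), where \(\bs B_0\) is the block diagonal part, and call a change of \((L,\varphi)\) an event. A downward shift by \(|c_i|t\) maps the density \(\bs q_{k,i}e^{\bs Sr}\bs s\) to \(\bs q_{k,i}e^{|c_i|\bs St}e^{\bs Sr}\bs s\). Hence the process killed at its first event has law \(\Lambda(\bs qe^{\bs B_0t})\) at time \(t\).

A density \(\bs q_{k,i}e^{\bs Sr}\bs s\) has flux \(|c_i|\bs q_{k,i}\bs s\) through \(r=0\), and an entry creates the density \(\bs\alpha e^{\bs Sr}\bs s\). A reversal maps \(\bs q_{k,i}e^{\bs Sr}\bs s\) to
\[\int_0^\infty\bs q_{k,i}e^{\bs Sv}\bs s\,\bs a(v\wedge\theta)e^{\bs Sr}\bs s\wrt v=\bs q_{k,i}\bs De^{\bs Sr}\bs s.\]
Other phase changes leave \(R\) unchanged. So the time of the first event and the state just after it have joint law \(\Lambda(\bs qe^{\bs B_0t}\bs B_1)\wrt t\), and each transition contributes its own block of \(\bs B_1\). Iterating gives the product form. Summing over the number of events before \(t\) gives the Dyson series for \(\bs qe^{(\bs B_0+\bs B_1)t}\).
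\end{proof}

The \emph{position} of the residual process is
\[\xi(t)=z_{L(t),\varphi(t)}-\chi_{\varphi(t)}R(t).\]
It lies within \((R-\Delta)^+\) of \([0,b]\). It has velocity \(c_\varphi\) at interior pairs, is constant at boundary pairs, and jumps only at restarts.

Suppose that the pair just after the \(n\)th restart is \((k,j)\). For both kinds of restart, \(\xi(\tau_n-)=z_{k,j}-\chi_j(\Delta-r_n)\). Therefore
\begin{equation}\label{eq:jump}
\xi(\tau_n)-\xi(\tau_n-)=-\chi_j\big(\beta(r_n)+\zeta_n\big),\qquad\zeta_n=Z_n-\Delta-\mu(r_n\wedge\theta).
\end{equation}
Here \(\E[\zeta_n\mid\mathcal G_n]=0\), and \(\E[\zeta_n^2\mid\mathcal G_n]\leq2\sigma^2\) by \eqref{eq:dom}.

\subsection{Initial conditions}
Call \(\bs q\) \emph{admissible} if \(\Lambda\bs q\) is a probability measure under which \(\Prob(R(0)>r)\leq2\bar F(r)\) for all \(r\geq0\). When comparing with a queue started at \((x_0,i)\), we take \(\bs q\) to be supported on phase \(i\), and write
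\[d_0=\E|\xi(0)-x_0|.\]
A point of \(\partial\) is represented by the corresponding unit vector, which is admissible and has \(\xi(0)=x_0\). Now let \(x_0\in\mathcal D_{k,i}\) with \((k,i)\) interior.

The initial vector of \cite{bl} has the single non-zero block \(\bs q_{k,i}=\bs a(v)\), where \(v\in[0,\theta]\) is taken from a finite set of nodes. It is admissible by \eqref{eq:half}, and
\begin{equation}\label{eq:node}
d_0\leq2\sigma+|x_0-x_v|,\qquad x_v=z_{k,i}-\chi_i(\Delta-v).
\end{equation}

We also use the following \emph{centred} initial vector. Let \(v\geq0\) solve \(H(v)=\Delta-|z_{k,i}-x_0|\). Put \(\bs\alpha e^{\bs Sv}\) in block \((k,i)\). Put \(F(v)\bs\alpha\) in block \((k+\chi_i,i)\), or \(F(v)\) if that is a boundary block.

\begin{lemma}\label{lem:centred}
The centred vector is admissible, \(\E\xi(0)=x_0\), and \(\var(\xi(0))\leq2\sigma^2\).
\end{lemma}
\begin{proof}
We have \(\Prob(R(0)>r)\leq\bar F(v+r)+F(v)\bar F(r)\leq2\bar F(r)\). The position \(\xi(0)\) has the law of
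\[z_{k,i}-\chi_i(Z-v)^+-\chi_i(Z'-\Delta)1(Z\leq v),\]
with the last term absent in the boundary case. The mean is \(x_0\) because \(\E(Z-v)^+=\Delta-H(v)\). The two random terms are uncorrelated, and each has variance at most \(\sigma^2\).
\end{proof}

\section{Closing operators}\label{sec:closing}
A closing operator turns a vector \(\bs q\) into a measure on \([0,b]\times\mathcal S\). Given a map \(\hat x(k,r,i)\in[0,b]\), define the column vector \(\bs Vf\) by
\[(\bs Vf)_{k,i}=\int_0^\infty e^{\bs Sr}\bs s\,f(\hat x(k,r,i),i)\wrt r\]
at interior pairs, and by \(f(z_{k,i},i)\) at boundary pairs. We consider three maps:
\begin{align*}
\text{folded:}&\quad\hat x=z_{k,i}-\chi_i\big(\Delta-|(r\bmod2\Delta)-\Delta|\big),\\
\text{clipped:}&\quad\hat x=[z_{k,i}-\chi_ir],\\
\text{equilibrium:}&\quad\hat x=z_{k,i}-\chi_iH(r).
\end{align*}
The folded operator is the one in \cite{bl}. The clipped operator avoids the bias caused by folding at the edges of cells. The equilibrium operator maps the stationary residual density \(\bar F/\Delta\) of renewal theory to the uniform density on the cell. It is explicit, since \(H(r)=\Delta-\bs\alpha e^{\bs Sr}(-\bs S)^{-1}\bs e\).

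Put \(\hat X(t)=\hat x(L(t),R(t),\varphi(t))\). In all three cases Lemma~\ref{lem:rep} and the bound \((r-\Delta)^+\leq\rho(r)\) give
\begin{equation}\label{eq:close}
\bs qe^{\bs Bt}\bs Vf=\E f(\hat X(t),\varphi(t)),\qquad|\hat X(t)-\xi(t)|\leq2\rho(R(t)).
\end{equation}
In particular, each scheme returns a probability distribution.

\section{Distributional results}\label{sec:results}
Assumption \eqref{eq:ass} is in force throughout. The queue and the residual process are driven by the same path of \(\varphi\).

\subsection{Pathwise convergence}
\begin{theorem}\label{thm:path}
For each of the three closing operators, every admissible initial vector and every \(t\geq0\),
\[\E\sup_{s\leq t}\Big(|\hat X(s)-X(s)|+|\xi(s)-X(s)|+\rho(R(s))\Big)\leq C\Big(d_0+\sqrt{\eta(1+t)}+\delta(1+t)\Big).\]
\end{theorem}
\begin{proof}
Put \(\tau_0=0\) and \(Z_0=R(0)\). Then
\[\sup_{s\leq t}\rho(R(s))\leq\sigma+\Big(\sum_{n\geq0:\,\tau_n\leq t}((Z_n-\Delta)^+)^2\Big)^{1/2}.\]
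By \eqref{eq:dom}, admissibility and Lemma~\ref{lem:count}, the mean of this is at most \(C\sqrt{\eta(1+t)}\).

Let \(J(s)\) be the sum of the jumps \eqref{eq:jump} up to time \(s\). The terms in \(\zeta_n\) form a martingale. By Doob's inequality and Lemma~\ref{lem:count}, its supremum over \([0,t]\) has mean at most \(C\sqrt{\eta(1+t)}\). The terms in \(\beta\) vanish at entries, and reversals occur at rate at most \(\lambda\). So Lemma~\ref{lem:occ} gives
\[\E\sum_{n\geq1:\,\tau_n\leq t}\beta(r_n)\leq\lambda\int_0^t\E\beta(R(s))\wrt s\leq C\delta(1+t).\]
Hence \(W=\xi(0)-x_0+J+[\xi]-\xi\) has a supremum \(W^*=\sup_{s\leq t}|W(s)|\) whose mean satisfies the asserted bound.

It remains to use the usual Lipschitz argument for two-sided reflection (compare \cite{klrs}). The process \(I=[\xi]-X-W\) equals
\[I(s)=\int_0^sc_{\varphi(v)}\Big(1\big((X(v),\varphi(v))\in\partial\big)-1\big(L(v)\in\{0,K+1\}\big)\Big)\wrt v.\]
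When \(I>W^*\) we have \([\xi]>X\). Then \(X<b\) and \(L\neq0\), so the integrand is non-positive. As \(I\) is continuous and starts at \(0\), it follows that \(I\leq W^*\) on \([0,t]\). Symmetrically, \(I\geq-W^*\). Thus \(|[\xi]-X|\leq2W^*\), and \eqref{eq:close} completes the proof.
\end{proof}

In a fluid-fluid queue whose second fluid has a constant rate on each cell and phase, the input to the second fluid is an integral along the path of cell indices. The next result therefore bounds the error in that input. Let \(L_X(s)\) be the index \(k\) for which \(X(s)\in\mathcal D_{k,\varphi(s)}\).

\begin{corollary}
For fixed \(K\) and \(t\) there is a constant \(C_{K,t}\) such that, for every admissible initial vector,
\[\E\int_0^t1(L(s)\neq L_X(s))\wrt s\leq C_{K,t}(d_0+\sigma+\varepsilon^2).\]
\end{corollary}
\begin{proof}
Let \(\omega\) be the supremum in Theorem~\ref{thm:path} for the equilibrium operator, and let \(\Pi\) be the number of phase changes in \([0,t]\). Suppose that \(\omega<\Delta\), and consider an interval on which the phase is constant, say in \(\mathcal P\).

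Since \(\hat X\) lies in the cell of level \(L\), we have \(L=L_X\) whenever \(X\) is further than \(\omega\) from the grid. Before it reaches \(b\), the level \(X\) spends time at most \(2(K+1)\omega/c_*\) within \(\omega\) of the grid. Once \(X=b\) we have \(\xi\geq b-\omega>y_K\). So \(L\geq K\) and \(R\leq\omega\), and \(L\) reaches \(K+1\) within time \(\omega/c_*\).

For any value of \(\omega\), the integral is therefore at most \((2K+3)(\Pi+1)\omega/c_*+t\omega/\Delta\). Replacing \(\bs T\) by \(2\bs T\) changes the law on \([0,t]\) by a likelihood ratio of at least \(2^\Pi e^{-\lambda t}\). Hence \(\E[(\Pi+1)\omega]\leq e^{\lambda t}\E_{2\bs T}[\omega]\), and Theorem~\ref{thm:path} applies to the right-hand side.
\end{proof}

\subsection{Weak convergence, uniformly in time}
Let \(f\) have a Lipschitz derivative \(f_x\) which vanishes at \(0\) and \(b\). Put \(M_1=\|f_x\|\), \(M_2=M_1+\Lip(f_x)\) and \(u(t,x,i)=T(t)f(x,i)\). Lemma~\ref{lem:reg} shows that \(u\) is continuously differentiable. Extend it to \(x\in\mathbb R\) by
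\[u(t,x,i)=u(t,[x],i)+(x-[x])\,u_x(t,[x],i).\]
Then \(u(0,x,i)=f([x],i)\), and the same lemma gives, on the whole line,
\begin{equation}\label{eq:ux}
\|u_x(t,\cdot)\|\leq CM_1e^{-\gamma t},\qquad\Lip(u_x(t,\cdot))\leq CM_2e^{-\gamma t}.
\end{equation}
For almost every \(t\) it also gives
\begin{equation}\label{eq:res}
|c_iu_x+\bs Tu-u_t|(t,x,i)=|x-[x]|\,|\bs Tu_x-u_{xt}|(t,[x],i)\leq CM_2e^{-\gamma t}|x-[x]|.
\end{equation}

\begin{lemma}\label{lem:key}
For such \(f\), every admissible initial vector in phase \(i\) and every \(t\geq0\),
\[\big|\E f([\xi(t)],\varphi(t))-\E u(t,\xi(0),i)\big|\leq C(M_1\delta+M_2\eta).\]
\end{lemma}
\begin{proof}
The process \(s\mapsto u(t-s,\xi(s),\varphi(s))\) is absolutely continuous between events. Split each of its jumps into a change of phase at the old position, followed by a change of position in the new phase. The changes of phase have compensator \(\int\bs Tu\wrt s\). At boundary pairs \(\xi\) is constant, but there \(u_x=0\). The difference to be estimated therefore equals
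\begin{align*}
&\E\int_0^t(c_{\varphi(s)}u_x+\bs Tu-u_t)(t-s,\xi(s),\varphi(s))\wrt s\\
&\quad+\E\sum_{n\geq1:\,\tau_n\leq t}\Big(u(t-\tau_n,\xi(\tau_n),\varphi(\tau_n))-u(t-\tau_n,\xi(\tau_n-),\varphi(\tau_n))\Big).
\end{align*}
All terms are integrable, by Theorem~\ref{thm:path} and the linear growth of \(u\).

By \eqref{eq:res}, the first term has modulus at most \(CM_2\int_0^te^{-\gamma(t-s)}\E\rho(R(s))\wrt s\). Applying Lemma~\ref{lem:occ} on each unit interval bounds this by \(CM_2\eta\).

By \eqref{eq:jump}, \eqref{eq:ux} and Taylor's theorem, the conditional mean of the \(n\)th summand given \(\mathcal G_n\) has modulus at most
\[Ce^{-\gamma(t-\tau_n)}\big(M_1\beta(r_n)+M_2\sigma^2\big).\]
The terms in \(\beta\) contribute at most \(CM_1\lambda\int_0^te^{-\gamma(t-s)}\E\beta(R(s))\wrt s\leq CM_1\delta\), by Lemma~\ref{lem:occ}. The others contribute at most \(CM_2\sigma^2/\Delta\), by Lemma~\ref{lem:count}.
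\end{proof}

\begin{theorem}[Rates of convergence to the fluid queue]\label{thm:weak}
Let \((x_0,i)\in[0,b]\times\mathcal S\).
\begin{enumerate}
\item[(a)] For each of the three closing operators and every admissible \(\bs q\) in phase \(i\),
\[\sup_{t\geq0}\sup_{f\in\mathcal F_1}|\bs qe^{\bs Bt}\bs Vf-T(t)f(x_0,i)|\leq C\Big(d_0+\frac{\sigma}{\sqrt\Delta}+\frac{\varepsilon^2}\Delta\Big).\]
\item[(b)] For the clipped closing operator and the centred initial vector,
\[\sup_{t\geq0}\sup_{f\in\mathcal F_2}|\bs qe^{\bs Bt}\bs Vf-T(t)f(x_0,i)|\leq C\,\frac{\varepsilon^2}{\Delta}.\]
For any other admissible \(\bs q\) in phase \(i\), the same holds with \(Cd_0\) added.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:ux}, \(|\E u(t,\xi(0),i)-u(t,x_0,i)|\leq CM_1d_0\). For the centred vector, Lemma~\ref{lem:centred} and Taylor's theorem give the bound \(CM_2\sigma^2\leq CM_2\eta\) instead. Part~(b) now follows from \eqref{eq:close} and Lemma~\ref{lem:key}.

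For (a), extend \(f\in\mathcal F_1\) to be even about both \(0\) and \(b\), and let \(f^\ell(x,i)\) be its average over \([x-\ell,x+\ell]\). Then \(\|f^\ell-f\|\leq\ell\), the derivative of \(f^\ell\) vanishes at \(0\) and \(b\), and \(f^\ell\) has \(M_1\leq1\) and \(M_2\leq1+1/\ell\). Lemma~\ref{lem:key} gives
\[|\E f([\xi(t)],\varphi(t))-T(t)f(x_0,i)|\leq2\ell+C(d_0+\delta+\eta/\ell).\]
Take \(\ell=\sqrt\eta\). Finally, \(\E|\hat X(t)-[\xi(t)]|\leq3\E\rho(R(t))\leq C\sqrt\eta\) by Lemma~\ref{lem:occ}.
\end{proof}

For the exact scheme of \cite{bl}, the grid is fixed and \(\varepsilon^2=\sigma^{4/3}\). By \eqref{eq:node}, the bound in (a) is then \(O(\sigma)\) plus a multiple of the spacing of the initial nodes, which tends to zero in \cite{bl}. Continuous functions are uniform limits of Lipschitz functions, so we recover their weak convergence theorem, now uniformly over \(t\in[0,\infty)\).

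\subsection{The stationary distribution}
In this subsection \(\bs T\) is irreducible, and \(\pi\) is the stationary distribution of the queue (Lemma~\ref{lem:poisson}).

\begin{lemma}\label{lem:stat}
There is a unique \(\bs q^*\) with \(\bs q^*\bs B=\bs0\) and \(\bs q^*\bs e=1\), and \(\Lambda\bs q^*\) is a stationary law of the residual process. Its densities \(h_{k,i}(r)=\bs q^*_{k,i}e^{\bs Sr}\bs s\) at the interior pairs satisfy
\begin{equation}\label{eq:hb}
\sum_{k,i}\int_0^\infty gh_{k,i}\leq\frac C\Delta\int_0^\infty g\bar F,\qquad\sum_{k,i}\int_0^\infty|h_{k,i}'|\leq\frac C\Delta,
\end{equation}
for every non-decreasing \(g\) of at most linear growth with \(g(0)=0\).
\end{lemma}
\begin{proof}
Let \(\bs q\) be admissible. The vectors \(\bs qe^{\bs Bt}\) are bounded, since \(\Lambda\) is an injective linear map on a finite-dimensional space and sends them to probability measures. So \(t^{-1}\int_0^t\bs qe^{\bs Bs}\wrt s\) has a limit point \(\bs q^*\) as \(t\to\infty\). It solves the two equations, and \(\Lambda\bs q^*\geq0\).

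For uniqueness, fix a boundary pair. It can be reached from every state of the residual process, so every non-zero finite invariant measure gives it positive mass. If \(\bs q'\bs B=\bs0\) and \(\bs q'\bs e=0\), then the positive and negative parts of \(\Lambda\bs q'\) are invariant, mutually singular and of equal mass. Both must vanish, so \(\bs q'=\bs0\).

The mean of \(g(R)\) and the rate of entries are linear functions of the state vector. Lemmas~\ref{lem:count} and~\ref{lem:occ} therefore pass to the limit. This gives the first bound, and shows that the stationary rates \(\nu_{k,i}\) of entry into \((k,i)\) sum to at most \(C/\Delta\).

Multiplying block \((k,i)\) of \(\bs q^*\bs B=\bs0\) by \(e^{\bs Sr}\bs s\) gives
\begin{equation}\label{eq:ode}
|c_i|h_{k,i}'(r)+\nu_{k,i}f_Z(r)+\sum_{j:\chi_j=\chi_i}T_{ji}h_{k,j}(r)+\sum_{j:\chi_j\neq\chi_i}T_{ji}\,\bs q^*_{k,j}\bs De^{\bs Sr}\bs s=0.
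\end{equation}
The function \(\bs q^*_{k,j}\bs De^{\bs Sr}\bs s\) is non-negative and has the same integral as \(h_{k,j}\). Hence \(c_*\sum\int|h'_{k,i}|\leq\sum\nu_{k,i}+2\lambda\leq C/\Delta\).
\end{proof}

\begin{theorem}[Convergence in total variation]\label{thm:stat}
Let \(\bs T\) be irreducible. For the equilibrium closing operator,
\[\sup_{\|f\|\leq1}|\bs q^*\bs Vf-\pi f|\leq C\varepsilon^2/\Delta,\]
where the supremum is over measurable \(f\). In particular, \(\sum_{k,i}|\bs q^*_{k,i}\bs e-\pi(\mathcal D_{k,i}\times\{i\})|\leq C\varepsilon^2/\Delta\). For the other two closing operators, the first bound holds over \(f\in\mathcal F_1\).
\end{theorem}
\begin{proof}
The last two statements follow from the first. Indeed, the equilibrium map sends each pair into its own cell, and by \eqref{eq:close}, \eqref{eq:hb} and \eqref{eq:int} a change of closing operator moves \(\hat X\) by \(O(\eta)\) on average. By the Riesz representation theorem it suffices to treat continuous \(f\) with \(\|f\|\leq1\).

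\emph{Step 1: a test function for the residual process.} Let \(u\) be the solution of \(c_iu_x+\bs Tu=\pi f-f\) given by Lemma~\ref{lem:poisson}. With \(\hat x\) the equilibrium map, define
\[U(k,r,i)=u(z_{k,i},i)-\chi_i\int_0^ru_x(\hat x(k,v,i),i)\wrt v,\]
where \(r=0\) at boundary pairs. Inserting the factor \(\bar F(v)=H'(v)\) in the integral turns the right-hand side into \(u(\hat x(k,r,i),i)\). Consequently
\begin{equation}\label{eq:U}
|U(k,r,i)-u(\hat x(k,r,i),i)|\leq C\rho(r),\qquad\E U(k,Z,i)=u(z_{k,i}-\chi_i\Delta,i).
\end{equation}
By the second identity, \(U\) has no mean jump when \(R\) reaches \(0\). For the same reason, its mean rate of change at a boundary pair is exactly \(\bs Tu=\pi f-f\). Between events at interior pairs, \(U\) changes at rate \(c_iu_x(\hat x,i)\).

Let \(U_{ij}(k,r)=U(k,r,j)\) if \(\chi_j=\chi_i\), and otherwise let
\[U_{ij}(k,r)=\E[U(k,Z-(r\wedge\theta),j)\mid Z>r\wedge\theta].\]
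The function \(U\) grows at most linearly, and its mean rate of change under \(\Lambda\bs q^*\) is zero. Together with the equation for \(u\), this gives
\begin{equation}\label{eq:ident}
\bs q^*\bs Vf-\pi f=\sum_{k=1}^K\sum_{i,j}T_{ij}\int_0^\infty h_{k,i}(r)\big(U_{ij}(k,r)-u(\hat x(k,r,i),j)\big)\wrt r.
\end{equation}
When \(\chi_j=\chi_i\), the bracket is \(O(\rho(r))\) by \eqref{eq:U}. These terms sum to \(O(\eta)\) by \eqref{eq:hb} and \eqref{eq:int}.

\emph{Step 2: reversals.} Fix \(k,i,j\) with \(\chi_j\neq\chi_i\), and write \(h=h_{k,i}\). The function \(G(v)=U(k,v^+,j)\) is \(C\)-Lipschitz on \(\mathbb R\). The bracket in \eqref{eq:ident} equals \(A_1+A_2+A_3\), where
\begin{align*}
A_1(r)&=U_{ij}(k,r)-\E G(Z-r),\\
A_2(r)&=\E G(Z-r)-G(\Delta-r),\\
A_3(r)&=G(\Delta-r)-u(\hat x(k,r,i),j).
\end{align*}
We shall use \(\sup h\leq\int|h'|\). By \eqref{eq:hb}, any contribution bounded by \(C\sigma^2\int|h'|\) sums over \(k,i,j\) to \(O(\eta)\).

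For \(r\leq\theta\), put \(W=G(Z-r)-G(\Delta-r)\). Then \(A_1(r)=F(r)\E[W\mid Z>r]-\E[W;Z\leq r]\), so \eqref{eq:half} gives
\[\int_0^\theta|A_1|\leq C\int_0^\theta\big(2\sigma F(r)+\E[|Z-\Delta|;Z\leq r]\big)\wrt r\leq C\sigma^2.\]
For \(r>\theta\), comparing both terms of \(A_1\) with \(G(\Delta-r)\) gives \(|A_1(r)|\leq Cg(r)\), where \(g(r)=(3\sigma+r-\theta)1(r>\theta)\). This function is non-decreasing, and \(\int g\bar F\leq6\varepsilon^2\). By \eqref{eq:hb}, these terms sum to \(O(\delta)\).

Next, \(\int hA_2=\E\Phi(Z)-\Phi(\Delta)\), where \(\Phi(z)=\int_0^\infty h(r)G(z-r)\wrt r\). Extended by zero to \(r<0\), the function \(h\) has total variation at most \(2\int|h'|\). So the convolution \(\Phi'=h*G'\) is Lipschitz with constant \(C\int|h'|\). Since \(\E Z=\Delta\), Taylor's theorem gives \(|\int hA_2|\leq C\sigma^2\int|h'|\).

Finally, put \(v=(\Delta-r)^+\). The points \(\hat x(k,r,i)\) and \(\hat x(k,v,j)\) are at distance \(|\Delta-H(r)-H(v)|\leq\rho(r)+\rho(v)\). Hence \eqref{eq:U} gives \(|A_3(r)|\leq C(\rho(r)+\rho(\Delta-r))\). The terms in \(\rho(r)\) sum to \(O(\eta)\) as in Step~1. So do the others, because
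\[\int_0^\infty\rho(\Delta-r)\wrt r=\tfrac12\E((\Delta-Z)^+)^2\leq\sigma^2/2.\qedhere\]
\end{proof}

\subsection{Sharpness}
We first show that the dependence on \(\varepsilon\) cannot be removed. Take \(b=K=1\), two phases with rates \(\pm1\), and \(T_{12}=T_{21}=1\). Then \(\pi\) has density \(1/4\) in each phase and mass \(1/4\) at each point of \(\partial\). Let \(q_\partial\) be the total mass that \(\bs q^*\) gives to the boundary pairs. It does not depend on the closing operator.

\begin{theorem}\label{thm:cutoff}
In this example, for every \(Z\) and \(\varepsilon\) with \(4\sigma\leq\varepsilon\leq1/2\),
\[\varepsilon^2/256-C\sigma^2\leq\pi(\partial)-q_\partial\leq C\varepsilon^2.\]
In particular, for \(\varepsilon=\var(Z)^{1/3}\) the error has exact order \(\var(Z)^{2/3}\) as \(\var(Z)\to0\).
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:stat}. For the lower bound we may assume \(q_\partial\geq1/4\). Let \(g(r)\) equal \(2r\) for \(r\leq0\), \(2r-r^2\) on \([0,1]\), and \(1\) for \(r\geq1\). It is non-decreasing, \(g'\) is Lipschitz, and
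\[-g'(r)-g(r)+g(1-r)=-1-2(r-1)^+,\qquad r\geq0.\]
A restart from residual \(r\) produces the residual \(1-r+\beta(r)+\zeta\), with \(\zeta\) as in \eqref{eq:jump}. The mean of \(g\) after the restart is thus \(g(1-r+\beta(r))+O(\sigma^2)\).

Put \(h=h_{1,1}+h_{1,2}\). The stationary mean rate of change of \(g(R)\) is zero, and \(\int h(r)(r-1)^+\wrt r=O(\sigma^2)\) by \eqref{eq:hb} and \eqref{eq:int}. Therefore
\[1-2q_\partial=\int_0^\infty h(r)\big(g(1-r+\beta(r))-g(1-r)\big)\wrt r+O(\sigma^2).\]
The integrand is non-negative. For \(\theta\leq r\leq\theta+\varepsilon/2\), the bracket is at least \(g(\varepsilon)-g(1-r)\geq r-\theta\).

By \eqref{eq:ode}, \(h'-h+q_\partial f_Z\leq0\), so \(h(r)\geq q_\partial\E[e^{-(Z-r)};Z>r]\). Chebyshev's inequality gives \(\Prob(|Z-1|<\varepsilon/2)\geq3/4\). Hence \(h\geq3q_\partial/(4e)\geq1/16\) on \([\theta,\theta+\varepsilon/2]\), and the integral is at least \(\varepsilon^2/128\).
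\end{proof}

We now return to an arbitrary queue with non-zero rates. A \emph{linear scheme of dimension \(N\)} consists of an \(N\times N\) matrix \(\bs Q\), a row vector \(\bs q(x,i)\in\mathbb R^N\) for each initial point, and a linear map \(\bs V\) from continuous functions to \(\mathbb R^N\). No positivity is required. Its errors are
\[\err_m=\sup_{t\geq0}\ \sup_{x,i}\ \sup_{f\in\mathcal F_m}|\bs q(x,i)e^{\bs Qt}\bs Vf-T(t)f(x,i)|,\qquad m=1,2.\]
The scheme \emph{rounds the queue to a Markov chain} if \(\bs Q\) is the generator of a CTMC and the range of \(\bs q(\cdot)\) is the set of all \(N\) unit vectors.

\begin{theorem}\label{thm:lower}
Every linear scheme of dimension \(N\) has \(\err_1\geq cN^{-1}\) and \(\err_2\geq cN^{-2}\). If it rounds the queue to a Markov chain, then \(\err_2\geq cN^{-1}\).
\end{theorem}
\begin{proof}
Fix a phase \(i\) and a time \(t>0\) with \(|c_i|t\leq b/4\) and \(\lambda t\leq1/4\). Divide \([b/4,3b/4]\) into \(N+1\) intervals of length \(\ell=b/(2N+2)\), with midpoints \(w_n\), and put \(x_n=w_n-c_it\). There are numbers \(\kappa_n\) with \(\sum|\kappa_n|=1\) and \(\sum\kappa_n\bs q(x_n,i)=\bs0\).

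Let \(\psi\) be smooth and supported in \((-1/2,1/2)\), with \(0\leq\psi\leq\psi(0)=1\). For a small enough \(c\), the function
\[f(x,j)=c\,\ell^m\sum_n\mathrm{sgn}(\kappa_n)\,\psi((x-w_n)/\ell)\]
belongs to \(\mathcal F_m\). With probability at least \(3/4\) the phase does not change before \(t\), and then the queue moves from \(x_n\) to \(w_n\). Hence \(\sum\kappa_nT(t)f(x_n,i)\geq c\,\ell^m/2\). The same combination of the approximations is zero, so \(\err_m\geq c\,\ell^m/2\).

For the last assertion we may assume \(\err_2\leq1\). For each state \(y\) choose a point \(\iota(y)\in[0,b]\times\mathcal S\) that is rounded to \(y\). Do this so that \(\iota(y_0)=(b/2,i)\) for some state \(y_0\), and let \(Y\) be the chain started at \(y_0\). Let \(g\) be a fixed smooth function with compact support in \((0,b)\times\mathcal S\). The definition of \(\err_2\), used at time \(0\) and at time \(s\), gives
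\begin{equation}\label{eq:mc}
(\bs Vg)_y=g(\iota(y))+O(\err_2),\qquad\E g(\iota(Y(s)))=T(s)g(b/2,i)+O(\err_2).
\end{equation}

Choose such a function \(u\) which does not depend on the phase and has \(u(b/2)=0\) and \(u'(b/2)=1\). The generator \(B\) of the queue acts on it by \(Bu(x,j)=c_ju'(x)\), and \(B(u^2)=2uBu\). Put \(f=u-Bu\) and \(\bs v=\int_0^\infty e^{-s}e^{\bs Qs}\bs Vf\wrt s\). Since \(\int_0^\infty e^{-s}T(s)f\wrt s=u\) and \(\bs Q\bs v=\bs v-\bs Vf\), we have
\[v_y=u(\iota(y))+O(\err_2),\qquad(\bs Q\bs v)_y=Bu(\iota(y))+O(\err_2).\]
Fix \(t\) such that \(a=T(t)u(b/2,i)\neq0\); any small \(t>0\) will do. Let \(\Sigma\) be the sum of the squared jumps of \(v_{Y(s)}\) on \([0,t]\). By Dynkin's formula and \eqref{eq:mc},
\begin{align*}
\E\Sigma&=\E v_{Y(t)}^2-v_{y_0}^2-2\int_0^t\E\big[v_{Y(s)}(\bs Q\bs v)_{Y(s)}\big]\wrt s\\
&=\Big(T(t)u^2-u^2-\int_0^tT(s)B(u^2)\wrt s\Big)(b/2,i)+O(\err_2)=O(\err_2).
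\end{align*}
Erasing the loops from the path of \(Y\) leaves fewer than \(N\) of its jumps, and these lead from \(y_0\) to \(Y(t)\). By the Cauchy--Schwarz inequality, \((v_{Y(t)}-v_{y_0})^2\leq N\Sigma\). But \(\E(v_{Y(t)}-v_{y_0})=a+O(\err_2)\). So either \(\err_2\geq c\), or \(a^2/4\leq CN\err_2\).
\end{proof}

Battagliola and Peralta \cite[Theorems~2.3 and~2.6, Remark~2.5]{bp1} construct, for every \(p\), an ME distribution of minimal order \(p\) whose squared coefficient of variation is at most \(1\) and equals \(\pi^2/p^2+O(p^{-3})\) as \(p\to\infty\) (here \(\pi\) is the usual constant).

\begin{corollary}\label{cor:opt}
Take \(Z\) to have this distribution, scaled to mean \(\Delta\), and let \(\varepsilon=\sigma\). With the centred initial vectors and the clipped closing operator,
\[\err_1\leq\frac{C}{\sqrt K\,p},\qquad\err_2\leq\frac C{Kp^2}.\]
If \(\bs T\) is irreducible, the stationary error in total variation for the equilibrium closing operator is at most \(C/(Kp^2)\). For fixed \(K\), the errors \(\err_1\) and \(\err_2\) have exact orders \(N^{-1}\) and \(N^{-2}\) in the dimension \(N=|\mathcal S|(Kp+1)\), and these orders are optimal among linear schemes.
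\end{corollary}
\begin{proof}
Here \(\delta=\eta\leq C/(Kp^2)\), and \(d_0\leq\sqrt2\,\sigma\) by Lemma~\ref{lem:centred}. Apply Theorems~\ref{thm:weak}, \ref{thm:stat} and~\ref{thm:lower}.
\end{proof}

The bound for Markov chains is also attained. Take \(Z\) exponential, \(\varepsilon=\Delta\), and the initial vector \(\bs a(0)\) throughout each cell. This rounds the queue to a Markov chain of the kind in \cite{bo2013}, and Theorem~\ref{thm:weak}(b) gives \(\err_2=O(\Delta)=O(N^{-1})\).

\section{Conclusion}\label{sec:conc}
For bounded fluid queues with regulated boundaries and non-zero rates, the QBD-RAP can be made to inherit the quadratic concentration of ME distributions while still returning probabilities. To reach accuracy \(\epsilon\) on \(\mathcal F_2\), at all times and from all initial points, it needs dimension of order \(\epsilon^{-1/2}\). No linear scheme needs a smaller order, and rounding to a Markov chain needs order \(\epsilon^{-1}\). The only change required in the generator of \cite{bl} is to take the cut-off equal to the standard deviation of \(Z\).

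Our lower bounds over all schemes concern the transient errors; we do not claim that the stationary rate is optimal in that sense. Zero rates, unbounded buffers and rates for the first-return operators of fluid-fluid queues are not treated here.

\appendix
\section{Bounds for the residual process}
\begin{lemma}\label{lem:count}
For any initial law, the expected number of restarts in a time interval of length one is at most \(C/\Delta\).
\end{lemma}
\begin{proof}
Let \(\Pi\) be the number of phase changes in the interval, so that \(\E\Pi\leq\lambda\). This bounds the number of reversals.

Consider an entry at time \(\tau_n\) in the interval. If the next event is caused by \(R\) reaching \(0\) and occurs within the interval, then \(Z_n\) is the integral of \(|c_\varphi|\) between the two events. These values sum to at most \(c^*\), and there are at most \(\Pi+1\) other entries. Hence the sum of \(Z_n\wedge\Delta\) over all entries in the interval is at most \(c^*+\Delta(\Pi+1)\).

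At an entry, \(\E[Z_n\wedge\Delta\mid\mathcal G_n]=\Delta-\frac12\E|Z-\Delta|\geq\Delta/2\). So the expected number of entries is at most \(2c^*/\Delta+2(\lambda+1)\). This is at most \(C/\Delta\), since \(\Delta\leq b\).
\end{proof}

\begin{lemma}\label{lem:occ}
Let the initial vector be admissible, and let \(g\) be non-decreasing on \([0,\infty)\) with \(g(0)=0\). Then, for every \(t\geq0\),
\[\int_t^{t+1}\E g(R(s))\wrt s\leq\frac C\Delta\int_0^\infty g(r)\bar F(r)\wrt r.\]
In particular, the left-hand side is at most \(C\eta\) for \(g=\rho\) and at most \(C\delta\) for \(g=\beta\). Moreover, \(\E\rho(R(t))\leq C\sqrt\eta\).
\end{lemma}
\begin{proof}
Extend \(g\) by zero to the negative half-line, and put \(\tau_0=0\) and \(Z_0=R(0)\). If \(\tau_n\leq s<\tau_{n+1}\), then either \(R(s)=0\) or \(R(s)\leq Z_n-c_*(s-\tau_n)\). Therefore
\[\int_t^{t+1}g(R(s))\wrt s\leq\sum_{n\geq0}\int_0^\infty g(Z_n-c_*v)\,1(\tau_n+v\in[t,t+1])\wrt v.\]
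Take expectations, using \eqref{eq:dom} for \(n\geq1\), and admissibility and the monotonicity of \(g\) for \(n=0\). By Lemma~\ref{lem:count} the result is at most
\[\frac C\Delta\int_0^\infty\E g(Z-c_*v)\wrt v=\frac C{c_*\Delta}\int_0^\infty g(r)\bar F(r)\wrt r.\]
The two special cases follow from \eqref{eq:int}.

For the last claim, let \(W=(R(t)-\Delta)^+\). Given the past, the phase is constant on \([t,t+1]\) with probability at least \(e^{-\lambda}\). On that event,
\[\int_t^{t+1}\rho(R(s))\wrt s\geq\int_0^1(W-c^*v)^+\wrt v\geq\min\Big(\frac{W^2}{2c^*},\frac W2\Big).\]
Thus \(\E\min(W^2,W)\leq C\eta\). Splitting at \(W=1\) gives \(\E W\leq C(\sqrt\eta+\eta)\leq C\sqrt\eta\). Finally, \(\rho(R(t))\leq W+\sigma\).
\end{proof}

\section{Bounds for the fluid queue}
\begin{lemma}\label{lem:reg}
Let \(f_x\) be Lipschitz and vanish at \(0\) and \(b\), and put \(M_1=\|f_x\|\) and \(M_2=M_1+\Lip(f_x)\). Then \(u(t,x,i)=T(t)f(x,i)\) is continuously differentiable on \([0,\infty)\times[0,b]\) for each \(i\). It satisfies \(u_t=c_iu_x+\bs Tu\), and \(u_x=0\) on \(\partial\). Moreover,
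\[\|u_x(t,\cdot)\|\leq CM_1e^{-\gamma t},\qquad\Lip(u_x(t,\cdot))\leq CM_2e^{-\gamma t},\]
and \(\|u_x(t+h,\cdot)-u_x(t,\cdot)\|\leq CM_2e^{-\gamma t}h\) for \(h\geq0\).
\end{lemma}
\begin{proof}
Let \(\tau\) be the hitting time of \(\partial\). If the phase is constant for a time \(b/c_*\), then \(\partial\) is hit. The Markov property therefore gives \(\Prob(\tau>t)\leq Ce^{-\gamma t}\), uniformly in the initial point.

For a fixed phase path, \(x\mapsto X(t)\) is a composition of finitely many maps of the form \(x\mapsto[x+a]\). It is continuous and piecewise linear, with slope \(1(\tau>t)\) at all but finitely many \(x\). By Fubini's theorem, \(u(t,\cdot,i)\) is a primitive of
\[w(t,x,i)=\E_{x,i}[f_x(X(t),\varphi(t));\tau>t].\]
This function vanishes on \(\partial\), and \(\|w(t,\cdot)\|\leq CM_1e^{-\gamma t}\). By the Markov property,
\begin{equation}\label{eq:stop}
w(t+h,x,i)=\E_{x,i}\,w(t,X(h\wedge\tau),\varphi(h\wedge\tau)).
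\end{equation}
Taking \(t=0\) gives \(\|w(h,\cdot)-f_x\|\leq(c^*\Lip(f_x)+2\lambda M_1)h\). Applying the semigroup killed at \(\tau\) to this difference gives \(\|w(t+h,\cdot)-w(t,\cdot)\|\leq CM_2e^{-\gamma t}h\).

If \(x\) and \(x+c_ih\) both lie in \([0,b]\), then \eqref{eq:stop} also gives
\[|w(t+h,x,i)-w(t,x+c_ih,i)|\leq2\lambda h\|w(t,\cdot)\|.\]
Together, the last two estimates give \(\Lip(w(t,\cdot))\leq CM_2e^{-\gamma t}\). Hence \(w\) is continuous and \(u_x=w\).

Finally, expanding \(u(t+h,\cdot)=T(h)u(t,\cdot)\) to first order in \(h\) shows that the right derivative of \(u\) in \(t\) is \(c_iw+\bs Tu\). This includes points of \(\partial\), where \(w=0\). The expression is continuous, so it equals \(u_t\).
\end{proof}

\begin{lemma}\label{lem:poisson}
Let \(\bs T\) be irreducible. Then the queue has a unique stationary distribution \(\pi\). For every continuous \(f\) with \(\|f\|\leq1\) there is a function \(u\), continuously differentiable in \(x\) on \([0,b]\), such that
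\[c_iu_x+\bs Tu=\pi f-f,\qquad u_x=0\text{ on }\partial,\qquad\|u\|+\|u_x\|\leq C.\]
\end{lemma}
\begin{proof}
Fix a phase \(j\). With probability at least \(c\), whatever the initial point, the phase equals \(j\) throughout \([1,1+b/c_*]\). The queue is then at the point of \(\partial\) with phase \(j\) at time \(1+b/c_*\). Doeblin's theorem gives a unique \(\pi\), and \(\|T(t)f-\pi f\|\leq Ce^{-\gamma t}\).

Each \(T(t)f\) is continuous, because \(x\mapsto X(t)\) is. So \(u=\int_0^\infty(T(t)f-\pi f)\wrt t\) is continuous, \(\|u\|\leq C\), and \((T(h)u-u)/h\to\pi f-f\) pointwise as \(h\downarrow0\).

Expand \(T(h)u\) according to the number of phase changes. On \(\partial\) this gives \(\bs Tu=\pi f-f\). Off \(\partial\) it shows that \(u(\cdot,i)\) has a one-sided derivative in the direction of \(c_i\), equal to \((\pi f-f-\bs Tu)/c_i\). This expression is continuous on \([0,b]\), bounded by \(C\), and zero on \(\partial\). A continuous function with a continuous one-sided derivative is continuously differentiable, and the lemma follows.
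\end{proof}

\end{document}
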